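# A Decision Boundary Suffices to Invert the Data Generating Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised classifiers appear to encode the latent variables of their data linearly. Existing exact proofs of this concern the last layer. They need more labels than latent dimensions, and a log-linear class posterior, which excludes deterministic labels. We show that finite networks encode the latent variables without these conditions. Let an arbitrary analytic map generate the data, and let a binary label be defined by grouping sufficiently many latent clusters, or by a sufficiently wide multilayer perceptron (MLP). We prove that, for almost every such task, the latent variables are an exact affine function of the pre-activations of every network that classifies without error. The network may have any depth, width and wiring. It may use sigmoid, tanh, SiLU, softplus, gating, softmax attention and normalization, and also GELU if the task does. It must further reproduce all but a bounded number of the task's hidden features, neuron by neuron in the GELU case. The same holds at the cross-entropy optimum when labels are random. Our thresholds on the size of the task are sharp, and recovery is Hölder stable for a fixed architecture with bounded weights. The proof combines Sard's theorem with an Ax–Schanuel inequality.

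## 1 Introduction

Networks trained to predict labels learn much more than the labels, and linear probes can often read out what they learn. Reizinger et al. (2025) explained this through nonlinear Independent Component Analysis (ICA). In their data generating process (DGP), each class is a von Mises–Fisher cluster on a latent sphere in $\mathbb R^d$. They proved that every minimizer of the cross-entropy recovers the latent variables up to a linear map. They then proposed something much broader: nearly any classification task should have this effect.

Their theorem falls short of that proposal in three ways. It needs at least $d+1$ labels. Each label must be a single cluster, so that the true logits are linear in the latent variables. Finally, every label must have positive probability at every input, because the latent variables are read off from these probabilities. Real labels are often few, group unrelated things, and are nearly determined by the input.

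No theorem about the last layer can close this gap, since a single logit is an optimal last layer for a binary task. We therefore study what a network must compute on the way to that logit. Our **contributions** are:

- We prove that two labels suffice. For almost every sufficiently rich binary task, every cross-entropy-optimal finite network encodes the latent variables linearly (Theorem 1).
- We prove that deterministic labels suffice. It is enough to match one piece of the decision boundary (Theorem 2).
- For GELU tasks, we identify individual neurons and locate the latent variables in a single layer (Corollary 1).
- We prove stability for near-optimal networks and sharpness of both thresholds (Theorem 3 and Proposition 1).

## 2 Background

**Empirical evidence from coarse labels.** Coarse ImageNet labels yield features that transfer to finer tasks (Huh et al., 2016), and very coarse objectives yield human-aligned representations (Mehta & Bonner, 2026). Last-layer features tend to collapse to class means (Papyan et al., 2020), while probes that read all layers transfer better (Evci et al., 2022).

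**Identifiability of classifiers.** Classification-based nonlinear ICA needs an auxiliary variable with more values than there are latent dimensions (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019). Roeder et al. (2021) compare the last layers of two models under a similar condition, and Nielsen et al. (2026) make that comparison quantitative. Zhou & Klindt (2026) treat log-linear posteriors, where the linearly recovered dimension is the rank of the true logit matrix. Nelson et al. (2026) obtain approximate identifiability of hidden layers that are followed by a bi-Lipschitz head. This excludes a scalar output when there are several latent dimensions. Sevetlidis (2026) studies the obstruction that one predictor factors through many representations. Kivva et al. (2022) need no labels, but fit a generative model to the whole data distribution.

**Identifiability of networks.** Fefferman (1994) and Vlačić & Bölcskei (2021) show that a tanh network is essentially determined, among tanh networks, by the function it computes. Tian (2020) proves that ReLU students align with a ReLU teacher, and Carlini et al. (2025) extract ReLU networks from hard labels. In these works both networks receive the same input. Our learner sees the latent variables only through an unknown generator, and need not share the architecture of the task.

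**Functional transcendence.** Ax (1971) showed that unexpected algebraic relations between functions and their exponentials force linear relations between the functions. The structure theorem of Risch (1979) expresses this principle for formulas built from exp and log. Without GELU gates, our Lemma 1 is a form of Ax's theorem. Our treatment of GELU follows the differential-form method of Ax and Rosenlicht (1976), and is related to the approach of Blázquez-Sanz et al. (2021).

## 3 Theory

**Motivation.** An unconstrained encoder can output the label directly. A finite network has to assemble the label from simple operations. This leads to the question:

> *Can a network compute a binary label correctly without computing, along the way, the latent variables that define it?*

**Results overview.** For almost every sufficiently rich task, it cannot. We state the model in §3.1, treat random labels in §3.2 and deterministic labels in §3.3, and discuss stability and sharpness in §3.4. All proofs are in the appendices.

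### 3.1 Setup

**Assumptions 1 (DGP with a binary label).**

(i) The latent variable $z$ has a continuous positive density on a compact, connected, semialgebraic, real-analytic manifold $\mathcal Z\subseteq\mathbb S^{d-1}$ of dimension $k\ge1$. Examples are the whole sphere, tori, and a rescaled copy of $SO(3)\subset\mathbb R^9$.

(ii) The observation is $x=g(z)\in\mathbb R^D$, where $g$ is any real-analytic map.

(iii) The posterior $y(z)=\mathbb P(Y=1\mid z)$ depends on a parameter $\theta$ and belongs to one of two families.

- **Clustered tasks.** Clusters $c=0,\dots,n$ have priors $\pi_c>0$ and densities $p(z\mid c)\propto e^{\kappa\langle v_c,z\rangle}$. A sample from cluster $c$ gets label 1 with probability $T_c\in[0,1]\setminus\{\frac12\}$. The values $\kappa>0$, $\pi_c$ and $T_c$ are arbitrary and fixed, and $\theta=(v_0,\dots,v_n)\in(\mathbb S^{d-1})^{n+1}$. The *task features* form one layer, $t^1_c=\kappa\langle v_c-v_0,z\rangle$ for $c=1,\dots,n$.
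- **MLP tasks.** The logit of $y$ is an MLP with input $z$. It has $L\ge1$ hidden layers of width at least 2, the first of width $n$. Its activation is sigmoid, tanh, SiLU or GELU, and $\theta$ consists of all weights and biases. The *task features* $t^l_c$ are the inputs of its hidden neurons.

Clustered tasks are the DGP of Reizinger et al. (2025) with the clusters merged into two groups, allowing imbalance and label noise. MLP tasks approximate every continuous posterior. "Almost every task" means almost every $\theta$, with $g$ fixed first. Thus the generator is not tuned to the labeling mechanism.

The generator enters our results through one integer. Let $\tau$ be the largest number of coordinates of $x$ that are algebraically independent over the rational functions of $z$:

$$\tau=\operatorname{trdeg}_{\mathbb R}\mathbb R(z,x)-k,\qquad 0\le\tau\le D .$$

Algebraic generators have $\tau=0$. One may always replace $\tau$ by $D$ in the theorems.

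**Definition 1 (Networks and learners).** A *network* is a finite sequence of functions on $\mathcal Z$, called nodes. It starts with the input coordinates. Each later node is obtained from earlier nodes by a gate.

- The *algebraic gates* are affine combinations with real weights, products, reciprocals of nodes without zeros, and square roots of positive nodes.
- The *transcendental gates* are $\exp$, $\log$ of a positive node, and the standard normal distribution function $\Phi$.

The vector $a(x)$ of *pre-activations* lists the inputs of all $\exp$ and $\Phi$ gates and the outputs of all $\log$ gates. A *learner* is a network with input $x$ whose last node $q(x)\in(0,1)$ predicts label 1. Learners may use $\Phi$ gates when the task uses GELU.

This covers residual, convolutional and gated networks and transformers with the activations named in the abstract. In such networks, $a(x)$ consists, up to rational factors, of the inputs of the nonlinear units, the attention scores, the output logit, and the outputs of any softplus units.

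Optimal learners exist whenever $g$ has a left inverse that is a network. An example is a coupling flow built from the permitted gates, with arbitrary analytic coordinates appended, followed by an injective linear map.

**Definition 2 (Containing features).** A learner *contains* task features $t_1,\dots,t_N$ *up to $r$ exceptions* if the following holds.

- For a GELU task, all but $r$ of the $t_c$ equal, up to sign, the input of a $\Phi$ gate of the learner.
- For the other tasks, there is a subspace of $\mathbb Q^N$ of codimension at most $r$ such that, for each $\lambda$ in it, $\sum_c\lambda_ct_c$ is a constant plus a rational combination of pre-activations.

### 3.2 Main result: two labels identify both latent variables and task features

**Theorem 1 (Identifiability from a binary posterior).** *Under Assumptions 1, the following holds for almost every task with nonconstant $y$. Every learner whose cross-entropy equals the Bayes risk contains all task features up to $\tau$ exceptions. If $n\ge d+\tau$, there are a matrix $A$ and a vector $b$ such that*

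$$z=A\,a(g(z))+b\qquad\text{for all } z\in\mathcal Z. \tag{1}$$

The exceptional set of tasks does not depend on the learner or its architecture. For clustered tasks, the features are the log-odds of the hidden clusters, up to constants. A learner trained on the merged labels has therefore computed all but $\tau$ dimensions of the fine-grained logits.

**Intuition.** If an architecture fits a generic task exactly, Sard's theorem shows that it can follow every infinitesimal change of the task. Hence the derivatives of $y$ with respect to $\theta$ are derivatives of $q$ with respect to the weights. Ratios of these derivatives reveal the nonlinear features of the task, such as $e^{t_c}$, as rational functions of the learner's nodes and $z$. By Ax's theorem, each independent exponential uses up one algebraically independent quantity. The input supplies at most $\tau$ of them, so the learner's own gates supply the rest. The first-layer features are affine in $z$, and any $d$ independent ones give (1).

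### 3.3 Deterministic labels

Now let the label be $1$ exactly when $y(z)>\frac12$. The cross-entropy then has no finite minimizer. Scaling up a logit drives it to zero precisely when that logit classifies without error, so we assume only this.

**Theorem 2 (Identifiability from the decision boundary).** *Let Assumptions 1 hold with $k\ge2$ and $n\ge d+\tau+1$. The following holds for almost every task for which $y-\frac12$ takes both signs. Suppose that a learner satisfies*

$$\operatorname{sign}\big(q(g(z))-\tfrac12\big)=\operatorname{sign}\big(y(z)-\tfrac12\big)\quad\text{almost everywhere.}$$

*Then, for each $l$, it contains the features of the first $l$ layers of the task up to $l(\tau+1)$ exceptions, and (1) holds on all of $\mathcal Z$.*

*It suffices that $q\circ g-\frac12$ is not identically zero and vanishes on a nonempty open piece of the hypersurface $\{y=\frac12,\ dy\ne0\}$.*

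The last sentence lets one apply the theorem to the boundary between two labels of a multiclass task.

**Intuition.** Consider the first stage at which the learner can express a nonzero function that vanishes on the boundary. The count behind Theorem 1 can be carried out on the boundary, at the cost of one more exception. Before this stage, no nonzero expressible function vanishes on the boundary. So every linear relation found there holds on the whole latent space.

**Corollary 1 (A single layer).** *Consider a GELU task in Theorem 1 or 2. If the learner's $\Phi$ gates are arranged in $J$ layers and $n>J(d-1)+\tau+1$, then $z$ is an affine function of the inputs of $d$ neurons in one layer.*

The table compares these guarantees with the result we started from.

| | Reizinger et al. (2025) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Number of labels | $\ge d+1$ | 2 | 2 |
| Task | log-linear | clustered or MLP | clustered or MLP |
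| Learner must match | posterior | posterior | decision boundary |
| Generator | continuous, injective | analytic | analytic |
| Learner | continuous, $d$ features | finite network | finite network |
| Probe reads | last layer | pre-activations | pre-activations |

### 3.4 Stability and sharpness

**Theorem 3 (Near-optimal learners).** *Fix a task to which Theorem 1 applies with $n\ge d+\tau$, or one to which Theorem 2 applies. Fix an architecture and a compact semialgebraic set $\mathcal W$ of weights that define learners. In the first case, let $\varepsilon(w)$ be the excess cross-entropy. In the second, let $\varepsilon(w)$ be the probability of a sign error, and assume $q_w\circ g\not\equiv\frac12$ for all $w\in\mathcal W$. Then there are $C,\gamma>0$ and finitely many matrices $A_j$ such that*

$$\min_{j,b}\ \max_{z\in\mathcal Z}\ \|z-A_j\,a_w(g(z))-b\|\le C\,\varepsilon(w)^\gamma\qquad\text{for all }w\in\mathcal W .$$

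**Proposition 1 (Sharp thresholds).** *For all $d\ge3$ and $r\ge0$, there is a generator on $\mathbb S^{d-1}$ with $\tau=r$ and the following property. On a set of sigmoid MLP tasks of positive measure, (1) fails for some cross-entropy-optimal learner if $n=d+\tau-1$, and for some error-free learner if $n=d+\tau$.*

A null set of tasks must be excluded, since $g$ could contain the posterior of one particular task as a coordinate. Theorem 2 also needs $k\ge2$. On a circle with $x=z$, the boundary is finite, and a polynomial classifies without error.

## 4 Discussion

**Limitations.** Theorems 1 and 2 assume that a finite network is exactly optimal. Theorem 3 relaxes this, but its constants are not explicit and depend on the task and the architecture. It does not constrain networks whose size grows as their error falls, and we report no experiments. The generator must be analytic, and ReLU gates are not covered. If a learner uses GELU on a task that does not, our proof gives (1) only after the squared GELU inputs are added to $a$. Outside Corollary 1, the probe may need several layers. Factors that do not affect the label are not covered.

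**Implications for Deep Learning.** In these models, what forces a linear representation is the number of features behind the labels, and the number of labels can be two. The results are also compatible with neural collapse. The last layer may keep only the logit, while earlier layers must represent the latent variables. Moreover, any two optimal learners share almost all features of a wide task, whatever their architectures.

**Conclusion.** For finite networks of the kind defined here, and for two broad families of tasks, the proposal of Reizinger et al. (2025) is true. Almost every sufficiently rich task inverts the DGP, even with a single deterministic bit as the label.

**Future Work.** The main open problem is a version of Theorem 3 with explicit dependence on the size of the network.

## Appendix A. Identifiability from a binary task

All functions are regarded as functions of $z$, and transcendence degrees are over $\mathbb R$. For a connected analytic submanifold $M\subseteq\mathcal Z$, the analytic functions on $M$ form an integral domain. We write $\mathbb F(M)$ for its fraction field.

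From now on networks have input $(z,x)$. A learner is a special case. Before each $\Phi$ gate with input $t$, we insert an otherwise unused $\exp$ gate with input $-t^2/2$.

### A.1 Counting transcendental gates

The *exponent* of an $\exp$ gate is its input, and that of a $\log$ gate is its output. For a finite list $H$ of transcendental gates, restrict all functions to $M$ and define

$$\operatorname{rk}_M(H)=\dim_{\mathbb Q}\big(\text{span of the exponents modulo constants}\big)+\#\{\text{nonconstant inputs of }\Phi\text{ gates, up to sign}\}.$$

Write $\operatorname{rk}=\operatorname{rk}_{\mathcal Z}$. Both summands have diminishing increments, so for $H'\subseteq H$ and any list $S$,

$$\operatorname{rk}(H\cup S)-\operatorname{rk}(H)\le\operatorname{rk}(H'\cup S)-\operatorname{rk}(H'). \tag{2}$$

**Lemma 1 (Ax–Schanuel inequality).** *Let $\dim M\ge1$. If a field $K\subseteq\mathbb F(M)$ contains $\mathbb R$, the coordinates of $z$, and the inputs and outputs of the gates in $H$, then*

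$$\operatorname{trdeg}K\ge\dim M+\operatorname{rk}_M(H).$$

*Proof.* Replace $M$ by a coordinate ball, with partial derivatives $\partial_j$, and put $\mathbb F=\mathbb F(M)$. The elements of $\mathbb F$ killed by all $\partial_j$ are the real constants.

Let $t_1,\dots,t_r$ represent the nonconstant $\Phi$ inputs up to sign. Put $\Phi_i=\Phi(t_i)$ and $\varphi_i=\Phi'(t_i)$. Adjoining $\varphi_i$ to $K$, and the exponent $-t_i^2/2$ to $H$, raises the transcendence degree by no more than it raises the rank. So we may assume that this has been done. Choose exponents $u_1,\dots,u_s$ of $H$ that form a $\mathbb Q$-basis of the span modulo constants.

**Step 1: Reduction to linear independence.** In the space $\Omega$ of Kähler differentials of $\mathbb F$ over $\mathbb R$, define

$$\omega(u)=\frac{d(e^u)}{e^u}-du,\qquad \omega_i=\omega(-t_i^2/2)=\frac{d\varphi_i}{\varphi_i}+t_i\,dt_i,\qquad \eta_i=d\Phi_i-\varphi_i\,dt_i-\Phi_i\,\omega_i .$$

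The map $u\mapsto\omega(u)$ is $\mathbb Q$-linear and kills constants.

The $\mathbb F$-span of $dK$ has dimension $\operatorname{trdeg}K$. The linear map $df\mapsto(\partial_jf)_j$ sends this span onto $\mathbb F^{\dim M}$, because $z$ is an immersion. Its kernel contains all $\omega(u_\nu)$ and $\eta_i$. It therefore suffices to show that these $s+r$ forms are independent over $\mathbb F$.

Each $\partial_j$ acts on $\Omega$ by $f\,dh\mapsto(\partial_jf)\,dh+f\,d(\partial_jh)$. This action kills $\omega(u)$. It sends $\eta_i$ to

$$(\partial_jt_i)\,\big(d\varphi_i+t_i\varphi_i\,dt_i-\varphi_i\,\omega_i\big)=0 .$$

Forms that are killed by all $\partial_j$ and independent over $\mathbb R$ are independent over $\mathbb F$. Indeed, apply the $\partial_j$ to a shortest relation with one coefficient equal to 1; all its coefficients must then be constant. It remains to prove independence over $\mathbb R$.

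**Step 2: The exponentials.** We use Proposition 4 of Rosenlicht (1976): if the reals $\gamma_j$ are independent over $\mathbb Q$ and $\sum_j\gamma_j\,dE_j/E_j+df=0$ in $\Omega$, then every $E_j$ is algebraic over $\mathbb R$.

Suppose $\sum_\nu c_\nu\omega(u_\nu)=0$. Write $c_\nu=\sum_jn_{\nu j}\gamma_j$ with integers $n_{\nu j}$ and $\mathbb Q$-independent $\gamma_j$. Then each $E_j=\exp(\sum_\nu n_{\nu j}u_\nu)$ is algebraic over $\mathbb R$, hence constant. So all $n_{\nu j}$ vanish, and the $\omega(u_\nu)$ are independent. Let $V_0$ be their real span, and let $V$ be the real span of $V_0$ and the $\eta_i$.

**Step 3: A relation among the $\Phi$ gates involves one Gaussian.** Suppose that

$$\sum_{i\in I}c_i\eta_i=\omega'\in V_0,$$

with all $c_i\neq0$ and $I\ni1$ minimal. We have $d\omega(u)=0$ and $d\eta_i=\omega_i\wedge\eta_i$. Hence $\sum_{i\in I}c_i\,\omega_i\wedge\eta_i=0$. By Step 1, this identity already holds in $\bigwedge^2_{\mathbb R}V$.

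Contracting with a linear functional $\chi$ on $V$ gives $\sum_{i\in I}c_i\chi(\omega_i)\eta_i\in V_0$. By minimality, $\chi(\omega_i)$ does not depend on $i\in I$. Since $\chi$ is arbitrary, $\omega_i=\omega_1$ for all $i\in I$.

By Step 2, $\omega_1\ne0$ and $t_i^2=t_1^2+\beta_i$ for constants $\beta_i$. These constants are distinct because $t_i\ne\pm t_j$. Also $\omega_1\wedge\omega'=0$, so $\omega'=c_0\omega_1$ for a real $c_0$.

**Step 4: Such a relation is impossible.** Put $v=t_1^2/2$ and $Q=(c_0+\sum_{i\in I}c_i\Phi_i)/\varphi_1$. The relation becomes

$$dQ=\Big(Q+\sum_{i\in I}\frac{c_ie^{-\beta_i/2}}{t_i}\Big)\,dv .$$

Thus $Q$ is algebraic over $\mathbb R(v)$, and the bracket equals $dQ/dv$. The polynomials $t_i^2=2v+\beta_i$ are distinct irreducibles. So $\mathbb R(v,(t_i)_{i\in I})$ is Galois over $\mathbb R(v)$, and its group consists of all sign changes.

Take the normalized trace of $Q$ to this field, and then its component in $t_1\mathbb R(v)$. Both operations commute with $d/dv$. The result is a rational function $Q_1$ of $t_1$ with

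$$\frac{dQ_1}{dt_1}-t_1Q_1=c_1\ne0 .$$

A complex pole of $Q_1$ would be a pole of the left side. If $Q_1$ is a polynomial, the left side is zero or has positive degree. Both cases are contradictory. ∎

Given a network, let $H_j$ list its first $j$ transcendental gates. Let $R_j$ be the closure, under algebraic gates, of $z$, $x$ and the outputs of these gates. It is a ring of analytic functions on $\mathcal Z$, and it contains the inputs of gates $1,\dots,j+1$.

**Lemma 2.**

*(a) We have $\operatorname{trdeg}R_j\le k+\tau+\operatorname{rk}(H_j)$, and $\operatorname{trdeg}R_j\le\operatorname{trdeg}R_{j-1}+1$ for $j\ge1$.*

*(b) Each $N\in R_j$ is the output of a network whose derivatives with respect to its weights lie in $R_j$.*

*Proof.* (a) By definition $\operatorname{trdeg}R_0=k+\tau$. The ring $R_j$ is algebraic over $R_{j-1}$ and the output of gate $j$, which proves the second bound.

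Suppose that gate $j$ does not raise the rank. Then either its exponent is a constant plus a rational combination of earlier exponents, or it is a $\Phi$ gate whose input is constant or, up to sign, an earlier $\Phi$ input. Since $\Phi(-t)=1-\Phi(t)$, its output is algebraic over $R_{j-1}$ in each case. The first bound follows by induction.

(b) Compute $N$ by a network whose nodes all lie in $R_j$. The partial derivatives of each gate, with respect to its inputs and weights, lie in $R_j$. For $\Phi$ this uses the inserted gate. Now apply the chain rule. ∎

### A.2 An exact solution can follow the task

**Lemma 3.** *Let $P$ be a smooth manifold, and let $(E_i)$ be countably many smooth functions on an open subset of $\mathbb R^p\times P$. For almost every $\theta\in P$, the following holds at every common zero $(w,\theta)$. For each tangent vector $\dot\theta$, there is $\dot w$ with $dE_i(\dot w,\dot\theta)=0$ for all $i$.*

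*Proof.* For a finite index set $I$, let $Y_I$ be the set where the $E_i$ with $i\in I$ vanish and have independent differentials. It is a smooth manifold. By Sard's theorem, almost every $\theta$ is a regular value of all the countably many projections $Y_I\to P$.

At a common zero over such a $\theta$, choose $I$ so that $(dE_i)_{i\in I}$ is a basis of the span of all $dE_i$. The point then lies in $Y_I$. The tangent space of $Y_I$ there is the common kernel of all $dE_i$, and it projects onto $T_\theta P$. ∎

Put $F=y-\frac12$. A *boundary component* is a connected component $\Sigma$ of $\{F=0,\ dF\ne0\}$. Near $\Sigma$, every nonzero analytic function on $\mathcal Z$ has the form $uF^\rho$, with $u$ analytic and $u\not\equiv0$ on $\Sigma$. We call $\rho$ its *order*. By the identity theorem on $\Sigma$, divisibility by a power of $F$ can be checked near any one point of $\Sigma$.

We write $\dot y$ for the derivative of $y$ in a direction $\dot\theta$, and $\dot N$ for the derivative of a network output in a direction $\dot w$.

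**Lemma 4.** *For almost every $\theta$, the following holds for every network output $N$ and every $\dot\theta$.*

*(a) If $N=y$, then some $\dot w$ gives $\dot N=\dot y$.*

*(b) If $N=uF^\rho$ near a boundary component $\Sigma$, with $\rho\ge1$, then some $\dot w$ makes $\dot N-\rho\,uF^{\rho-1}\dot y$ divisible by $F^\rho$ near $\Sigma$.*

*Proof.* There are countably many architectures, so we may fix one. Since $\mathcal Z$ is compact, the weights for which its gates are defined form an open set. On this set $N_w(z)$ is jointly analytic.

(a) Apply Lemma 3 to $E_i=N_w(z_i)-y_\theta(z_i)$, for a dense sequence $(z_i)$, and use continuity.

(b) We use charts in which $F$ is a coordinate. By the inverse function theorem, $\{(\theta,z):F_\theta(z)=0,\ d_zF_\theta\neq0\}$ is covered by countably many analytic families of charts $\psi_\theta(s,\zeta)$ with

$$F_\theta(\psi_\theta(s,\zeta))=s .$$

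Here $\theta$ ranges over an open set, $s$ over an interval around 0, and $\zeta$ over a ball in $\mathbb R^{k-1}$. For each family and each $\rho$, apply Lemma 3 to the functions

$$\partial_s^j\,N_w(\psi_\theta(s,\zeta))\big|_{s=0},\qquad 0\le j<\rho,\quad\zeta\text{ rational}.$$

In a chart meeting $\Sigma$, all of them vanish at the given $(w,\theta)$. So some $\dot w$ makes $\dot N+dN(\dot\psi)$ divisible by $F^\rho$ in this chart. Differentiating the chart identity in $\theta$ gives $dF(\dot\psi)=-\dot y$. Therefore

$$dN(\dot\psi)=-\rho\,uF^{\rho-1}\dot y+F^\rho\,du(\dot\psi),$$

which proves the claim. ∎

### A.3 Generic tasks and their derivatives

**Lemma 5.** *Almost every task has the following properties.*

*(a) For every rational $d\times n$ matrix $Q$ of rank $d$, the affine map $z\mapsto Q\,t^1(z)$ is invertible on $\mathbb R^d$.*

*(b) There are only finitely many points with $F=0$ and $dF=0$.*

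*(c) The features of an MLP task are nonconstant and pairwise distinct up to sign.*

*(d) For an MLP task with $k\ge2$, no nonconstant rational combination of the features and their squares is constant on a boundary component.*

*Proof.* (a) There are countably many $Q$. For MLP tasks, the determinant is a nonzero polynomial in the first-layer weights. For clustered tasks, it is a nonzero polynomial that is affine in each $v_c$ separately. It cannot vanish identically on a product of spheres, so its zero set there is null.

(b) By parametric transversality, for almost every $\theta$, each such point has $\dot y=0$ for all $\dot\theta$. For MLP tasks, the output bias rules this out. For clustered tasks, moving only $v_c$ in a direction $\dot v\perp v_c$ gives

$$\dot y(z)=\kappa\,\langle\dot v,\,z-\mu_c\rangle\;\mathbb P(c\mid z)\,\big(T_c-y(z)\big),\qquad\mu_c=\mathbb E[z\mid c]. \tag{3}$$

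Since $T_0\ne\frac12$, the point lies on the line $\mu_0+\mathbb Rv_0$. This line meets the sphere at most twice.

(c) Let $\sigma$ be the activation and $h(z)$ the output of the last hidden layer. At a fixed point of $\mathcal Z$, we can make every $dt^l_c$ nonzero and, if $k\ge2$, give $dh$ rank at least 2. To do so, choose the weights layer by layer, with biases that put each neuron where $\sigma'\ne0$. Each condition is the nonvanishing of an analytic function of the parameters, so it holds almost everywhere. An identity $t^l_c=\pm t^{l'}_{c'}$ between different features with $l\ge l'$ determines the bias of $t^l_c$, so it holds only on a null set.

(d) Write the logit as $\langle\alpha,h\rangle+\alpha_0$, and fix hidden parameters as in the proof of (c). Let $s$ be one of the countably many nonconstant combinations. At some point, $ds\ne0$ and $dh$ has rank at least 2. Hence, for almost every $\alpha$, the analytic form $ds\wedge d\langle\alpha,h\rangle$ is nonzero, and its zero set is null. By the coarea formula, for almost every $\alpha_0$, this zero set meets $\{F=0\}$ in a set of $(k-1)$-dimensional measure zero. But it would contain any boundary component on which $s$ is constant. ∎

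Let $S_l$ be a list with one gate for each task feature in layer $l$, having that feature as input. The gate is $\Phi$ for GELU tasks and $\exp$ otherwise.

**Lemma 6.** *Let $M=\mathcal Z$ with $y$ nonconstant, or let $M$ be a boundary component with $k\ge2$. Then some $\dot y$ is not identically zero on $M$. Suppose that a field $K\subseteq\mathbb F(M)$ contains $\mathbb R$, $z$, $y$, and all ratios $\dot y_1/\dot y_2$ with $\dot y_2\not\equiv0$ on $M$. Then $K$ contains the inputs and outputs of the gates in every $S_l$.*

*Proof.* **Clustered tasks.** The manifold $M$ does not lie in a line. So for each $c$, some $\dot v\perp v_c$ makes $\langle\dot v,z-\mu_c\rangle$ nonconstant on $M$. Also $T_c-y\not\equiv0$ on $M$. Thus (3) is a nonzero element of $K$ times $\mathbb P(c\mid z)$. Dividing by the same expression for cluster 0 gives $e^{t^1_c}\in K$. The features $t^1_c$ are linear in $z$.

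**MLP tasks.** Write $t^{l+1}=W\sigma(t^l)+b$, where $t^{L+1}$ is the logit. Some $\partial y/\partial b_i$ is not identically zero on $M$. Otherwise, by the chain rule, $dy$ would vanish at every point of $M$. For this $i$,

$$\sigma(t^l_c)=\frac{\partial y/\partial W_{ic}}{\partial y/\partial b_i}\in K .$$

So all activations lie in $K$, and hence so do all features. For sigmoid and SiLU, $e^t$ is a rational function of $t$ and $\sigma(t)$. For GELU, $\Phi(t)=\sigma(t)/t$. If $t\equiv0$ on $M$, the gate's output is constant. For tanh, $e^{2t}$ is a rational function of $\sigma(t)$. In that case we take the gates of $S_l$ to have input $2t$, which changes no rational span. ∎

### A.4 Proof of Theorem 1

Fix $\theta$ outside the null sets of Lemmas 4 and 5. Let $G$ list the learner's $m$ transcendental gates, and let $K$ be the fraction field of $R_m$.

**Step 1: The task features lie in $K$.** Gibbs' inequality and continuity give $q=y$ on $\mathcal Z$, so $y\in R_m$. By Lemmas 2(b) and 4(a), every $\dot y$ lies in $R_m$. By Lemma 6, $K$ contains the inputs and outputs of $S=\bigcup_lS_l$.

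**Step 2: Counting.** Lemmas 1 and 2(a) give

$$k+\operatorname{rk}(G\cup S)\le\operatorname{trdeg}K\le k+\tau+\operatorname{rk}(G).$$

So the task features raise the learner's rank by at most $\tau$. This is containment up to $\tau$ exceptions, using Lemma 5(c) in the GELU case.

**Step 3: Decoding.** If $n\ge d+\tau$, there is a rational $d\times n$ matrix $Q$ of rank $d$ such that $Q\,t^1-Q'a$ is constant for some rational matrix $Q'$. In the GELU case, $Q$ selects $d$ matched features and $Q'$ uses only $\Phi$ inputs, so the inserted gates play no role. Lemma 5(a) now gives (1). ∎

### A.5 Proof of Theorem 2 and Corollary 1

Fix $\theta$ outside the same null sets.

**Step 1: The learner vanishes on a boundary component.** Since $k\ge2$, removing the finite set of Lemma 5(b) leaves $\mathcal Z$ connected. As $F$ takes both signs, a boundary component $\Sigma$ exists, and $F$ changes sign across it. An error-free learner therefore has $q-\frac12=0$ on $\Sigma$ and $q-\frac12\not\equiv0$ on $\mathcal Z$. Under the weaker hypothesis of the theorem, the identity theorem gives such a component directly.

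**Step 2: The first stage that expresses the boundary.** Fix a layer $l$. Form a network that first computes the task's layers $1,\dots,l-1$ from $z$, and then runs the learner on $x$. Let $H$ list its transcendental gates, of which the first $m_0$ come from the task. For $l=1$ we have $m_0=0$.

Let $m\ge0$ be minimal such that $R_m$ contains a nonzero function vanishing on $\Sigma$. Among these functions, choose $N=uF^\rho$ of least order $\rho\ge1$. Let $K\subseteq\mathbb F(\Sigma)$ be the fraction field of the restriction of $R_m$ to $\Sigma$.

**Step 3: The task features lie in $K$.** By Lemma 6, we can choose $\dot\theta$ with $\dot y\not\equiv0$ on $\Sigma$. Lemmas 2(b) and 4(b) give $\dot N\in R_m$ of order exactly $\rho-1$. The choice of $N$ forces $\rho=1$.

The same lemmas now show that, for every $\dot\theta$, the restriction of $u\dot y$ to $\Sigma$ lies in $K$. The factor $u$ cancels in ratios, and $y$ is constant on $\Sigma$. By Lemma 6, $K$ contains the inputs and outputs of $S_l$.

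**Step 4: Counting on the boundary.** Suppose that elements of $R_m$ have algebraically independent restrictions to $\Sigma$. Then they remain independent on $\mathcal Z$ together with $N$: divide a putative relation by the largest possible power of $N$, and restrict to $\Sigma$. Hence

$$\operatorname{trdeg}K\le\operatorname{trdeg}R_m-1 .$$

Let $H'=H_{m-1}$, with $H'$ empty if $m=0$. Lemma 2(a) gives $\operatorname{trdeg}K\le k+\tau+\operatorname{rk}(H')$. Since $\dim\Sigma=k-1\ge1$, Lemma 1 yields

$$\operatorname{rk}_\Sigma(H'\cup S_l)\le\operatorname{rk}(H')+\tau+1. \tag{4}$$

**Step 5: Leaving the boundary.** We claim that $\operatorname{rk}_\Sigma(H'\cup S_l)=\operatorname{rk}(H'\cup S_l)$. There are three cases.

- Suppose $m>m_0$. Then all exponents and $\Phi$ inputs of $H'\cup S_l$ lie in $R_{m-1}$. Restriction to $\Sigma$ is injective on $R_{m-1}$, by minimality of $m$. So it creates no new linear relation among these functions and the constants.
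- Suppose $m\le m_0$ and the task is an MLP. Then all these gates come from the task, and Lemma 5(d) gives the claim.
- Suppose $m\le m_0$ and the task is clustered, so that $m=0$. The vectors $\lambda\in\mathbb Q^n$ for which $\sum_c\lambda_ct^1_c$ is constant on $\Sigma$ form a space of dimension at most $d-1$. Otherwise Lemma 5(a) would make $z$ constant on $\Sigma$. Thus $\operatorname{rk}_\Sigma(S_1)\ge n-d+1\ge\tau+2$, contradicting (4). This case does not occur.

**Step 6: Conclusion.** The claim, (4) and (2) give

$$\operatorname{rk}(H\cup S_l)-\operatorname{rk}(H)\le\tau+1 .$$

For GELU tasks, all but $\tau+1$ features of layer $l$ therefore equal a $\Phi$ input of $H$ up to sign. By Lemma 5(c), that input belongs to the learner. For the other tasks, layer $l$ adds at most $\tau+1$ dimensions to the rational span, modulo constants, of the learner's pre-activations and the earlier task features.

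Summing over layers proves the containment statement. For $l=1$, the bound $n-\tau-1\ge d$ gives (1) as in Step 3 of §A.4. ∎

For Corollary 1, more than $J(d-1)$ first-layer features equal $\Phi$ inputs of the learner up to sign. Some layer contains $d$ of them, and Lemma 5(a) applies. ∎

## Appendix B. Stability and sharpness

### B.1 Proof of Theorem 3

We use two standard facts of subanalytic geometry (see Bierstone & Milman, 1988). A compact subanalytic set is a finite union of connected analytic manifolds. A continuous subanalytic function $\Psi\ge0$ on such a set, with nonempty zero set $O$, satisfies the Łojasiewicz inequality $\operatorname{dist}(w,O)\le C\Psi(w)^\gamma$ for some $C,\gamma>0$.

**Step 1: A subanalytic measure of error.** In the two cases of the theorem, define respectively

$$\Psi(w)=\max_z|q_w-y|,\qquad\Psi(w)=\max_z\,\max\{0,\,-(q_w-\tfrac12)F\}.$$

Both are continuous and subanalytic on $\mathcal W$. The functions being maximized are Lipschitz in $z$, uniformly in $w$, and the latent density is bounded below. Integrating over a ball of radius proportional to $\Psi(w)$ gives $\varepsilon(w)\ge c\,\Psi(w)^{k+2}$ for some $c>0$. The first case uses Pinsker's inequality.

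If $O=\{\Psi=0\}$ is empty, then $\varepsilon$ is bounded below and $A=0$ suffices. Otherwise, each $w\in O$ satisfies the hypothesis of Theorem 1 or 2. In the second case, this uses that $q_w-\frac12$ and $F$ vanish only on null sets.

**Step 2: Finitely many decoders.** The matrix $A$ constructed in §A.4 depends only on the task and on the rational matrices $Q,Q'$. It therefore belongs to a countable set.

Cover $O$ by finitely many connected analytic manifolds. For fixed $A$, the condition that $z-Aa_w$ be constant in $z$ is a family of analytic equations in $w$. By Baire's theorem, on each manifold one of these conditions holds on an open subset, and hence everywhere. So finitely many matrices $A_j$ serve all of $O$.

**Step 3: Perturbation.** Given $w$, use the decoder of a nearest point of $O$. The map $w\mapsto a_w$ is Lipschitz on $\mathcal W$ in the uniform norm. So the decoding error is at most a constant times $\operatorname{dist}(w,O)$. The Łojasiewicz inequality and Step 1 finish the proof. ∎

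### B.2 Proof of Proposition 1

Let

$$g(z)=\big(z,\ e^{z_1^2},\dots,e^{z_1^{r+1}}\big).$$

Lemma 1 gives $\tau=r$. Consider tasks with logit $f=\alpha_0+\sum_{c\le n}\alpha_c\sigma(t_c)$, where $\sigma$ is the sigmoid. For almost every task, all $\alpha_c$ are nonzero and the $t_c$ are $\mathbb Q$-independent modulo constants. By Lemma 1, the $e^{t_c}$ are then algebraically independent over $\mathbb R(z)$.

For $c\le r$, a learner can compute $e^{t_c}$ as $\exp(t_c+z_1^{c+1})/x_{d+c}$. We call these gates *masked*. No nontrivial real combination of their inputs is affine on the sphere.

**Cross-entropy.** Let $n=d+r-1$, and compute $q=\sigma(f)$ with $r$ masked gates. The logit $f$ is not a polynomial in $z$. So every affine function of $z$ that can be decoded from the pre-activations is a constant plus a combination of the $d-1$ unmasked features. Hence (1) fails.

**Deterministic labels.** Let $n=d+r$, and put

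$$s=-\Big(\alpha_0+\sum_{c<n}\alpha_c\sigma(t_c)\Big)\Big/\alpha_n .$$

There is a nonempty open set of tasks on which $\alpha_n>0$, $s\in(\frac14,\frac34)$ for all real values of $t_1,\dots,t_{n-1}$, and $t_n$ takes values above $\log3$ and below $-\log3$ on the sphere. On this set, both labels occur, and

$$N=t_n-\log\frac{s}{1-s}$$

has the sign of $f$. So $q=\frac12+N/(2\sqrt{1+N^2})$ is error-free. Its pre-activations are $r$ masked features, $d-1$ unmasked features, and the logarithm.

The logarithm is not a polynomial in $z$. If it were, Lemma 1 would make it a constant plus a rational combination of $t_1,\dots,t_{n-1}$. Then $s/(1-s)$ would be a monomial with rational exponents in the independent variables $e^{t_c}$. This is impossible, because it is nonconstant and bounded on the positive orthant. As before, (1) fails. ∎
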